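# DriftMuon: Undoing the Squared Conditioning of Bilevel Optimization in the Spectral Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel optimization, the sensitivity $K$ of the lower-level (LL) solution enters the curvature of the upper-level (UL) objective as $K^2$. BiMuon (Qin et al., 2026) uses orthogonalized updates to counter this effect, but its guarantee shows no such gain. Acceleration, the usual remedy, costs a power of the matrix rank on vectorized parameters, and it fails for general smooth functions in the spectral norm. We show that curvature created by the LL problem can be accelerated without a rank factor. For smooth nonconvex–strongly-convex problems with LL condition number $\kappa$, our method finds a point with spectral KKT residual $\epsilon$ in $\widetilde O(\kappa L\Delta\epsilon^{-2})$ gradient and Hessian–vector calls. Here $L$ is the smoothness of the Lagrangian and $\Delta$ is the initial gap. For nuclear-norm stationarity of an $\ell$-weakly convex UL objective, the hypergradient cost drops from $K^2L\Delta\epsilon^{-2}$ to $\widetilde O((L+K\sqrt{\ell L})\Delta\epsilon^{-2})$. Lower bounds for zero-respecting methods match the dependence on $\kappa$ and $K$. We assume no alignment, Kronecker structure or quadratic LL objective.

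## 1 Introduction

**1) Background and Motivation.** Bilevel optimization (BLO) minimizes $\Phi(X)=f(X,Y^\star(X))$, where $Y^\star(X)$ solves an LL problem. When $X$ consists of weight matrices, it is natural to measure steps in the spectral norm, as Muon does (Jordan et al., 2024).

Qin et al. (2026) brought this idea to BLO and made two observations. First, in a quadratic example the UL condition number is the square of the LL condition number. The polar factor removes the resulting imbalance if the iterate is aligned with the LL eigenvectors. Second, a UL step should be limited by a budget on how far it moves $Y^\star$. Neither observation enters their convergence theorem, which pays for the full smoothness constant of $\Phi$.

The squaring is a general phenomenon. If a step of unit spectral norm can move $Y^\star$ by $K$, the smoothness constant of $\Phi$ can be of order $LK^2$, and the guarantees for polar descent are proportional to it. Accelerated methods on flattened parameters reduce $K^2$ to $K$ under convexity, but pay a power of the rank $r$. Smoothness alone cannot deliver both benefits, because smooth convex minimization over a spectral-norm ball cannot be accelerated in high dimension (Guzmán and Nemirovski, 2015). This leaves the following question.

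> **(Q): Is there a Muon-style bilevel method whose cost is linear in the LL sensitivity and free of the rank, for general LL problems and arbitrary starting points?**

**2) Technical Challenges and Major Contributions.** Acceleration needs an inner product adapted to the curvature. A general LL problem supplies no obvious one, since its Jacobian has no matrix structure, changes with $X$, and is accessible only through products.

Our starting point is that this Jacobian maps a spectral-norm space into a *Euclidean* space. By the noncommutative little Grothendieck inequality, every such map is dominated by a left factor plus a right factor of small total trace. We compute these factors from a few random products and place them on the border of the momentum matrix before orthogonalizing. The resulting method, DriftMuon, answers (Q) as follows.

- **General nonconvex problems.** We solve the exact version of the drift-budget problem of Qin et al. at about the cost of one Neumann loop. This gives complexity $\widetilde O(\kappa L\Delta\epsilon^{-2})$ for the KKT residual (Theorem 1), with a stochastic version (Corollary 1).
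- **Standard criteria.** For nuclear-norm stationarity under weak convexity, and for the objective gap under convexity, we accelerate the $K^2$ part of the curvature without a rank factor (Theorems 2 and 3).
- **Lower bounds.** Zero-respecting methods cannot improve the dependence on $\kappa$ and $K$ in Theorems 1 and 2 (Theorem 4). Vectorized span methods cannot avoid a power of the rank (Proposition 1).

| Criterion | Polar descent | Vectorized methods | This paper |
|---|---|---|---|
| KKT residual, nonconvex | $\kappa^{5/2}L\Delta/\epsilon^2$ | $r\kappa^{5/2}L\Delta/\epsilon^2$ | $\kappa L\Delta/\epsilon^2$ |
| Nuclear norm, $\ell$-weakly convex | $K^2L\Delta/\epsilon^2$ | $rK\sqrt{\ell L}\,\Delta/\epsilon^2$ | $(L+K\sqrt{\ell L})\Delta/\epsilon^2$ |
| Convex gap, radius $D$ | $K^2LD^2/\epsilon$ | $KD\sqrt{rL/\epsilon}$ | $LD^2/\epsilon+KD\sqrt{\nu L/\epsilon}$ |

*Table 1. Noiseless guarantees under Assumptions 1–2, omitting logarithms and lower-order terms. Row 1 counts derivative calls in the worst case $K=\kappa$. Its baselines use accelerated inner solvers and reach the stronger nuclear-norm criterion. Rows 2–3 count sensitivity queries (Section 3.1). For a jointly quadratic LL objective, $\nu=1$.*

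## 2 Related Work

Three lines of work are relevant.

**1) Bilevel Complexity.** Hypergradient methods were analyzed by Ghadimi and Wang (2018) and Ji et al. (2021), and accelerated in the convex case by Ji and Liang (2023). Chen et al. (2025) obtain $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ for the Euclidean hypergradient norm, which corresponds to $\kappa^{5/2}L$ in our notation. Euclidean acceleration under weak convexity appears in Carmon et al. (2018). Linear dependence on a constraint condition number is known for decentralized and affinely constrained nonconvex problems (Sun and Hong, 2019; Liu et al., 2023). Our hard instance adapts their path construction.

**2) Muon and Matrix Preconditioning.** The polar-descent rates in Table 1 follow from standard trust-region and conditional-gradient analyses (Kovalev, 2025; Pethick et al., 2025). Ma et al. (2026) prove condition-number-free rates on two problems whose dynamics decouple. Gonon et al. (2026) find that conditioning alone does not predict Muon's advantage on quadratics.

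The closest acceleration result is that of Xie et al. (2025). They *assume* that one structured matrix, such as a one-sided factor, dominates the Hessian everywhere. We derive a two-sided local domination from the bilevel structure. Our bordered polar step is a two-sided version of the augmented step of Jiang et al. (2026). The inner loop follows Nesterov (2005) and Tseng (2008), and the convex outer loop follows the contracting-point scheme of Doikov and Nesterov (2023).

**3) Grothendieck Inequalities.** The existence of the two factors is due to Pisier (1978) and Haagerup (1985). Algorithms based on semidefinite or eigenvalue optimization appear in Tropp (2009) for the commutative factorization and in Naor et al. (2014) for noncommutative rounding. Our Gaussian estimate in Appendix B is related to the noncommutative Khintchine inequality for complex Gaussians (Haagerup and Musat, 2007), and to the complex uniform convexity of the trace class (Davis et al., 1984).

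## 3 Problem Statement and Preliminaries

We identify a list of matrix blocks with the block-diagonal matrix they form. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. A pair $z=(X,Y)$ is also block diagonal, with $\operatorname{vec}(Y)$ appended as a one-column block. Hence
$$\|(X,Y)\|=\max\{\|X\|,\|Y\|_F\},\qquad \|(X,Y)\|_*=\|X\|_*+\|Y\|_F .$$
Let $d$ be the number of entries in $X$ and $Y$, and $r$ the largest rank of a pair. For a linear map $A$ into a Euclidean space, $\|A\|=\max_{\|U\|\le1}\|AU\|_F$.

### 3.1 The BLO Problem and Its Oracles

We consider
$$\min_X\ \Phi(X)=f(X,Y^\star(X)),\qquad Y^\star(X)=\arg\min_Y g(X,Y).$$
Write $z(X)=(X,Y^\star(X))$, $h=\nabla_Yg$, $H=\nabla^2_{YY}g$, $J(X)=DY^\star(X)$ and $v(z)=H(z)^{-1}\nabla_Yf(z)$.

A *derivative call* returns $\nabla f$, $\nabla g$, or a Hessian–vector product of $g$. A *sensitivity query* returns $\nabla\Phi(X)$, or a product with $J(X)$ or its adjoint. Each sensitivity query amounts to one LL solve and one linear solve with $H$.

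### 3.2 LL Drift and Spectral Imbalance

Define the *drift norm* $\|U\|_X=\max\{\|U\|,\|J(X)U\|_F\}$ and
$$\mathcal G(X)=\max\{\langle\nabla\Phi(X),U\rangle:\ \|U\|\le1,\ \|J(X)U\|_F\le1\}.$$
This is the best first-order progress available under a unit step and a unit LL drift. It is the drift-budget problem of Qin et al., with the exact linearized drift and with all directions in the spectral ball allowed.

The pairs $(U,J(X)U)$ form the kernel of $Dh(z(X))$. Duality therefore gives
$$\mathcal G(X)=\min_v\|\nabla f(z(X))-Dh(z(X))^*v\|_* ,$$
so $\mathcal G$ is the KKT residual for minimizing $f$ subject to $h=0$. If $\|J(X)\|\le K$ and $K\ge1$, then $\|\nabla\Phi\|_*/K\le\mathcal G\le\|\nabla\Phi\|_*$.

In the quadratic case study of Qin et al., $JU=\mu H_{\rm LL}^{-1}U$. For square matrices, $\|J\|^2=\mu^2\operatorname{tr}H_{\rm LL}^{-2}$, and the drift is described by one left factor. In general one factor is not enough. For $JU=(Ue_1,U^\top e_1)$ on $n\times n$ matrices, $\|J\|^2=2$. Yet $\|JU\|_F^2\le\operatorname{tr}(U^\top PU)$ for all $U$ forces $\operatorname{tr}P\ge n$, and the same holds on the right.

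We therefore use both sides. On a space of block-diagonal $m\times n$ matrices, a *border* is a pair $\Lambda=(P,Q)$ of block-diagonal positive definite matrices with $\operatorname{tr}P+\operatorname{tr}Q\le1$. Set
$$\mathcal T_\Lambda U=PU+UQ,\qquad \|U\|_\Lambda^2=\langle U,\mathcal T_\Lambda U\rangle\le\|U\|^2 .$$

## 4 The Proposed DriftMuon Algorithm

### 4.1 Two Building Blocks

**1) Probing.** The first routine finds a border for a linear map $A$. It pulls random vectors back through $A^*$ and averages the two factors that a polar decomposition would discard. We extend $A$ complex-linearly, and all Gaussians are centered and circularly symmetric.

**Algorithm 1:** $\mathsf{Probe}(A,\zeta)$

1. For $t=1,\dots,p$, where $p=\lceil\log_2(d/\zeta)\rceil$:
   - Draw a complex Gaussian $y$ with covariance $(A\mathcal T_{\Lambda_{t-1}}^{-1}A^*)^{t-1}$ (the identity if $t=1$). Set $Z=A^*y$.
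   - Set $\Lambda'_t=\Big(\frac{(ZZ^*)^{1/2}}{\|Z\|_*}+\frac Im,\ \frac{(Z^*Z)^{1/2}}{\|Z\|_*}+\frac In\Big)$, with $0/0=0$, and $\Lambda_t=\frac1t\sum_{s\le t}\Lambda'_s$.
2. Return $\Lambda=\frac14\operatorname{Re}\Lambda_p$.

To draw $y$, apply $\widetilde A=A\mathcal T_{\Lambda_{t-1}}^{-1/2}$ and $\widetilde A^*$ alternately to a standard Gaussian, using $t-1$ factors and ending with $\widetilde A$. The routine makes $p(p+1)$ real products with $A$ or $A^*$.

**2) Bordered Polar Steps.** Define
$$B(S)=\begin{pmatrix}S&P\\Q&0\end{pmatrix},\qquad \operatorname{bpolar}_\Lambda(S)=\text{the upper-left $m\times n$ block of }\operatorname{polar}(B(S)).$$
This map is computed block by block. On a one-column block, $P$ is a multiple of the identity plus a matrix of rank at most $2p$, so it need not be stored densely. The second routine minimizes a function $\phi$ over the unit spectral ball.

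**Algorithm 2:** $\mathsf{Inner}(\phi,\Lambda,b,N)$

1. Set $U_0=O_0=M_0=0$.
2. For $j=1,\dots,N$, with $\theta_j=2/(j+1)$:
   - $V_j=(1-\theta_j)U_{j-1}-\theta_jO_{j-1}$,
   - $M_j=(1-\theta_j)M_{j-1}+\theta_j\nabla\phi(V_j)$,
   - $O_j=\operatorname{bpolar}_\Lambda\big(\tfrac{j(j+1)}{8b}M_j\big)$,
   - $U_j=(1-\theta_j)U_{j-1}-\theta_jO_j$.
3. Return $U_N$ and $M_N$.

### 4.2 The Outer Loop

DriftMuon searches for a joint direction $W=(U,V)$ that nearly preserves LL optimality. The constants $\mu,\kappa,L$ are defined in Section 5.1.

**Algorithm 3: DriftMuon**

Set $\eta=\epsilon/18$, $\beta=\epsilon/(54L)$, $T=\lfloor648L\Delta/\epsilon^2\rfloor+1$ and $X=X_0$. Repeat at most $T$ times:

1. **Tracking.** Using warm starts, find $\hat z=(X,\hat Y)$ and $\hat v$ with
$$L\|\hat Y-Y^\star(X)\|_F\le\eta,\qquad \mu\|\hat v-v(\hat z)\|_F\le\eta.\tag{1}$$
2. **Model.** Choose a pair $c$ and a linear map $A$, with $\|A\|\le\kappa$, such that
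$$\|c-\nabla f(\hat z)+Dh(\hat z)^*\hat v\|_*\le\eta,\qquad\|A-Dh(\hat z)/\mu\|\le\tfrac14.\tag{2}$$
With exact derivatives, take both errors to be zero. Let $\phi(W)=\langle c,W\rangle+\frac\epsilon2\|AW\|_F^2$.
3. **Direction.** Compute $\Lambda=\mathsf{Probe}(A,\zeta/T)$. Let $W=(U,V)$ be the point returned by $\mathsf{Inner}(\phi,\Lambda,16\kappa^2\epsilon,\lceil32\kappa\rceil)$.
4. **Update.** If $\phi(W)>-\epsilon/2$, return $X$. Otherwise set $X\leftarrow X+\beta U/(1+\|AW\|_F)$.

For Theorems 2 and 3 we use a *ball variant*. It probes $J(X)$ and applies $\mathsf{Inner}$ to $\Phi$ itself on a small spectral ball. Appendix E gives its schedules.

## 5 Finite-Time Convergence Analysis of DriftMuon

### 5.1 Assumptions

**Assumption 1 (LL Strong Convexity).** Each $g(X,\cdot)$ is $\mu$-strongly convex in the Frobenius norm, and $\Phi(X_0)-\inf\Phi\le\Delta$.

**Assumption 2 (Spectral Smoothness).** We have $f\in C^1$ and $g\in C^2$. For all $z,z'$,
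$$\|\nabla f(z)-\nabla f(z')\|_*\le L_f\|z-z'\|,\qquad\|Dh(z)\|\le L_g,\qquad\|Dh(z)-Dh(z')\|\le\rho\|z-z'\|.$$
If $\rho>0$, also $\|\nabla_Yf(z(X))\|_F\le C_f$ for all $X$.

Define
$$\kappa=L_g/\mu,\qquad R=\mu/\rho,\qquad L=L_f+\rho C_f/\mu,$$
with $R=\infty$ and $L=L_f$ when $\rho=0$. Let $K\ge1$ bound $\|J(X)\|$ for all $X$. One can always take $K=\kappa$.

These are the usual assumptions, with UL increments measured in Muon's norm. The Frobenius assumptions of Qin et al. imply them with constants larger by a factor of at most $O(r)$. As usual for Muon, "rank-free" refers to bounds stated in the spectral constants.

The next assumption is used only in Corollary 1.

**Assumption 3 (Stochastic Derivatives).** We can draw independent samples $F,G$ whose derivatives are unbiased for those of $f,g$, and evaluate each sample repeatedly. Almost surely, $G(X,\cdot)$ is $\mu$-strongly convex, $\|D\nabla_YG\|\le L_g$ and $\|\nabla F\|_*\le C_f$. Also $\mathbb E\|\nabla_YG-h\|_F^2\le\sigma^2$.

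### 5.2 Convergence Results

The first lemma shows that LL drift accounts for the whole factor $K^2$.

**Lemma 1 (Curvature from Drift).** Under Assumptions 1–2, let $z=z(X)$, $z'=z(X')$ and $U=X'-X$. Then:

(a) $|\Phi(X')-\Phi(X)-\langle\nabla\Phi(X),U\rangle|\le\frac L2\|z'-z\|^2$, and $\|\nabla\Phi(X')-\nabla\Phi(X)\|_*\le LK^2\|U\|$.

(b) If $\|U\|_X\le R$, then $\|z'-z\|\le2\|U\|_X$.

(c) If $\|U\|\le R/K$, then $\|E\|_{X'}\le2\|E\|_X$ for all $E$.

(d) $\mu\|v(\hat z)-v(z)\|_F\le L\|\hat z-z\|$ for every pair $\hat z$.

**Lemma 2 (Probing).** With probability at least $1-\zeta$, $\mathsf{Probe}(A,\zeta)$ returns a border with $\|AU\|_F\le4\|A\|\,\|U\|_\Lambda$ for all real $U$.

**Lemma 3 (Bordered Acceleration).** Let $\Lambda$ be a border, $a,a'\ge0$ and $b>0$. Suppose that whenever $U$ and $U+E$ lie in the unit ball,
$$-\tfrac{a'}2\|E\|^2\le\phi(U+E)-\phi(U)-\langle\nabla\phi(U),E\rangle\le\tfrac a2\|E\|^2+\tfrac b2\|E\|_\Lambda^2 .$$
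Then $\mathsf{Inner}$ returns $U_N$ in the unit ball with
$$\phi(U_N)\le\min_{\|U\|\le1}\bar\phi(U)+\frac{8(a+a')}N+\frac{8b}{N^2}.$$
Here $\bar\phi$ is a convex combination of linearizations of $\phi$ at points of the ball, and $\nabla\bar\phi=M_N$.

Theorems 1–3 assume Assumptions 1–2 and exact oracles. Each holds with probability at least $1-\zeta$. We write $\lambda_T=\log^2(dT/\zeta)$.

**Theorem 1 (General Nonconvex BLO).** Let $\epsilon\le LR$, and let $E_0\ge L\|Y_0-Y^\star(X_0)\|_F+\|\nabla_Yf(z(X_0))\|_F$. Algorithm 3 returns $X$ with $\mathcal G(X)\le\epsilon$ within $T=O(1+L\Delta/\epsilon^2)$ iterations. The total number of derivative calls is
$$O\Big((\kappa+\lambda_T)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)+\kappa\log\Big(2+\frac{E_0}\epsilon\Big)\Big).$$

**Corollary 1 (Stochastic BLO).** Under Assumptions 1–3 and $\epsilon\le C_f$, the same iteration bound holds with probability at least $1-2\zeta$. Each iteration uses
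$$\widetilde O\Big(\frac{L^2\sigma^2/\mu^2+r\kappa^2C_f^2}{\epsilon^2}+r\kappa^3\Big)$$
sample derivative calls.

Call $\Phi$ *$\ell$-weakly convex* if $\Phi(X+U)\ge\Phi(X)+\langle\nabla\Phi(X),U\rangle-\frac\ell2\|U\|^2$ for all $X,U$. This always holds with $\ell=LK^2$. It holds with $\ell=L_f$ for minimax problems ($g=-f$). It also holds with $\ell=L_f$ when $Y^\star$ is affine and $f=f_1(X)+f_2(Y)$ with $f_2$ convex.

**Theorem 2 (Nuclear-Norm Stationarity).** Let $\Phi$ be $\ell$-weakly convex with $0<\ell\le LK^2$, and let $\epsilon\le\ell R/K$. Put $T=1+\ell\Delta/\epsilon^2$. The ball variant returns $X$ with $\|\nabla\Phi(X)\|_*\le\epsilon$ using
$$O\Big(\big(L+K\sqrt{\ell L}+\ell\lambda_T\big)\Big(\frac\Delta{\epsilon^2}+\frac1\ell\Big)\Big)$$
sensitivity queries.

**Theorem 3 (Convex UL Objective).** Let $\Phi$ be convex and $\epsilon<\Delta$. Put $\nu=\max\{1,KD/R\}$ and $T=\lceil2\nu\log(\Delta/\epsilon)\rceil$. The ball variant minimizes $\Phi$ over $\{\|X-X_0\|\le D\}$ to accuracy $\epsilon$ using
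$$O\Big(\frac{LD^2}\epsilon+KD\sqrt{\frac{\nu L}\epsilon}+T\lambda_T\Big)$$
sensitivity queries. If $Y^\star$ is affine and $f$ depends only on $Y$, one probe and $N$ hypergradients give a gap of at most $128LK^2D^2/N^2$.

An algorithm is *zero-respecting* if its queries and output are supported on coordinates where some earlier answer was nonzero (Carmon et al., 2020). Below, it may use both kinds of oracle at unit cost.

**Theorem 4 (Lower Bounds).** There is an absolute constant $C$ for which the following hold, on instances satisfying Assumptions 1–2 with a one-column UL variable and $X_0=0$.

(i) If $\kappa\ge C$ and $L\Delta/\epsilon^2\ge C$, every zero-respecting algorithm needs $\Omega(\kappa L\Delta/\epsilon^2)$ calls to reach $\mathcal G\le\epsilon$.

(ii) If $\ell\le LK^2/C$ and $\ell\Delta/\epsilon^2\ge C$, it needs $\Omega(K\sqrt{\ell L}\,\Delta/\epsilon^2)$ calls to reach $\|\nabla\Phi\|_*\le\epsilon$ for an $\ell$-weakly convex $\Phi$.

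**Proposition 1 (Vectorized Methods).** For each $N\ge1$, the quadratic case study has an instance with $r=O(N^8)$, $L=D=1$ and $K^2\le2$ on which every method with $X_j\in X_0+\operatorname{span}\{\nabla\Phi(X_i):i<j\}$ has $\Phi(X_N)-\min\Phi\ge1/8$.

**Remark 1 (Optimality).** On one-column instances the fixed border $(I/(2m),I/(2n))$ can replace the probe, and our methods are then zero-respecting. So, up to logarithms, Theorem 1 solves matrix problems at the optimal zero-respecting cost of vector problems. Theorem 2 does the same for $\ell\ge L/K^2$.

Part (ii) with $\ell=LK^2/C$ shows that $K^2$ is unavoidable for the nuclear-norm criterion on general nonconvex problems. This is why Theorem 1 uses $\mathcal G$. The term $LD^2/\epsilon$ in Theorem 3 matches the single-level lower bound of Guzmán and Nemirovski up to a logarithm.

**Remark 2 (Finite Newton–Schulz).** A probed border has $P\succeq I/(4m)$ and $Q\succeq I/(4n)$. By (4) below, $B(S)$ has condition number polynomial in $m,n,\|S\|$. Logarithmically many Newton–Schulz steps therefore approximate its polar factor, without the uniform residual assumption of Qin et al. Appendix C bounds the effect of this error.

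## 6 Drift Budgets for Blockwise Matrices

The allocation rule of Qin et al. takes block sensitivities $w_b$ as input. Their experiments use problems built so that these are known. Probing computes suitable ratios for any problem.

**Corollary 2.** On the event of Lemma 2 for $A=J(X)$, the weights $w_b=16\|J(X)\|^2(\operatorname{tr}P^{(b)}+\operatorname{tr}Q^{(b)})$ satisfy
$$\|J(X)U\|_F^2\le\sum_bw_b\|U^{(b)}\|^2\quad\text{for all }U.$$
Their sum is at most 16 times that of any weights with this property.

*Proof.* We have $\|U\|_\Lambda^2\le\sum_b(\operatorname{tr}P^{(b)}+\operatorname{tr}Q^{(b)})\|U^{(b)}\|^2$, which gives the inequality. The sum is at most $16\|J(X)\|^2$. Any valid weights are nonnegative, and maximizing over $\|U\|\le1$ shows that they sum to at least $\|J(X)\|^2$. ∎

## 7 Conclusion

The curvature that an LL problem adds to the UL objective passes through a Euclidean space. We used this fact to accelerate it in Muon's geometry, where general smooth objectives cannot be accelerated.

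The results have limits. The lower bounds cover zero-respecting methods, not all randomized ones. Theorems 2 and 3 assume exact sensitivity queries. The stochastic bound contains the rank and is not claimed to be optimal. We have not tested the method numerically.

## References

- Carmon, Duchi, Hinder, Sidford (2018). Accelerated methods for nonconvex optimization. *SIAM J. Optim.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- L. Chen et al. (2025). On the condition number dependency in bilevel optimization. Preprint.
- Davis, Garling, Tomczak-Jaegermann (1984). The complex convexity of quasi-normed linear spaces. *J. Funct. Anal.*
- Doikov, Nesterov (2023). Affine-invariant contracting-point methods for convex optimization. *Math. Program.*
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. Preprint.
- Gonon, Muşat, Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
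- Gower et al. (2019). SGD: General analysis and improved rates. *ICML.*
- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity.*
- Haagerup (1985). The Grothendieck inequality for bilinear forms on C\*-algebras. *Adv. Math.*
- Haagerup, Musat (2007). On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*
- Ji, Liang (2023). Lower bounds and accelerated algorithms for bilevel optimization. *JMLR.*
- Ji, Yang, Liang (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML.*
- Jiang, Mhammedi, Mohri, Mokhtari (2026). Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. Preprint.
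- Liu, Lin, Xu (2023). First-order methods for affinely constrained composite non-convex non-smooth problems. Preprint.
- Ma, Huang, Chi, Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- Naor, Regev, Vidick (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory Comput.*
- Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML.*
- Pisier (1978). Grothendieck's theorem for noncommutative C\*-algebras. *J. Funct. Anal.*
- Qin, Zhang, Liang, Liu (2026). BiMuon: A geometry-aware stochastic bilevel optimization approach. arXiv:2611.10188.
- Sun, Hong (2019). Distributed non-convex first-order optimization and information processing. *IEEE Trans. Signal Process.*
- Tropp (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA.*
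- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tseng (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- Xie, Wang, Wu, Li (2025). A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.

## Appendix A. Proof of Lemma 1

By the implicit function theorem, $Y^\star$ is $C^1$ and
$$Dh(z(X))(U,V)=H(z(X))\,(V-J(X)U).\tag{3}$$
Fix $X$ and define the Lagrangian $\mathcal L=f-\langle v(z),h\rangle$. If $\rho>0$, then $\|v(z)\|_F\le C_f/\mu$. In all cases $\nabla\mathcal L$ is therefore $L$-Lipschitz. Moreover, $\mathcal L(z(X'))=\Phi(X')$ for every $X'$, and $\nabla\mathcal L(z)=(\nabla\Phi(X),0)$.

(a) The first claim is Taylor's inequality for $\mathcal L$ between $z$ and $z'$. For the second, use $\|z'-z\|\le K\|U\|$ in
$$\langle\nabla\Phi(X')-\nabla\Phi(X),E\rangle=\langle\nabla\mathcal L(z')-\nabla\mathcal L(z),(E,J(X')E)\rangle .$$

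(b) Let $\tilde z=z+(U,J(X)U)$. By (3) and Taylor's inequality, $\|h(\tilde z)\|_F\le\frac\rho2\|U\|_X^2$. Strong convexity gives $\|\tilde z-z'\|\le\|U\|_X^2/(2R)$. Add $\|\tilde z-z\|=\|U\|_X$.

(c) Apply (3) at $X$ and $X'$ to the pair $(E,J(X)E)$. This gives
$$\mu\|(J(X)-J(X'))E\|_F\le\rho\|z'-z\|\|E\|_X\le\mu\|E\|_X .$$

(d) We have $H(\hat z)(v(\hat z)-v(z))=\nabla_Y\mathcal L(\hat z)$ and $\nabla_Y\mathcal L(z)=0$. ∎

## Appendix B. Proof of Lemma 2

Here $\langle E,F\rangle=\operatorname{tr}(E^*F)$.

**Lemma 4.** Let $Z=\sum_k\gamma_kE_k$, with independent standard complex Gaussians $\gamma_k$ and matrices $E_k$ that are not all zero. Form $\Lambda'$ from $Z$ as in Algorithm 1. Then
$$\mathbb E\sum_k\langle E_k,\mathcal T_{\Lambda'}^{-1}E_k\rangle\le\mathbb E\|Z\|_*^2 .$$

*Proof.* Let $\mathcal T_ZE=(ZZ^*)^{1/2}E+E(Z^*Z)^{1/2}$. Pad all matrices with zeros to make them square. The original block-diagonal space remains invariant under $\mathcal T_Z$. For $\varepsilon>0$, set
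$$S=(ZZ^*+\varepsilon^2I)^{1/2},\qquad\psi=\operatorname{tr}S,\qquad O=S^{-1}Z .$$
These are smooth functions of $\gamma$ with bounded first derivatives. Let $\partial_k=\partial/\partial\gamma_k$ be the Wirtinger derivative, so $\partial_kZ=E_k$ and $\partial_kZ^*=0$. Gaussian integration by parts, $\mathbb E[\bar\gamma_kF]=\mathbb E[\partial_kF]$, gives
$$\mathbb E[\psi\langle Z,O\rangle]=\sum_k\mathbb E\big[(\partial_k\psi)\langle E_k,O\rangle+\psi\langle E_k,\partial_kO\rangle\big].$$
Since $\partial_k\psi=\frac12\operatorname{tr}(S^{-1}E_kZ^*)=\frac12\overline{\langle E_k,O\rangle}$, the first term is nonnegative.

For the second term, use singular bases of $Z$. Let $\sigma_i$ be its singular values, $s_i=(\sigma_i^2+\varepsilon^2)^{1/2}$, and $e_{ij}$ the entries of $E_k$. From $S(\partial_kS)+(\partial_kS)S=E_kZ^*$ we get $(\partial_kS)_{ij}=e_{ij}\sigma_j/(s_i+s_j)$. Hence
$$(\partial_kO)_{ij}=\frac{e_{ij}}{s_i}-\frac{e_{ij}\sigma_j^2}{s_is_j(s_i+s_j)}=e_{ij}\,\frac{s_is_j+\varepsilon^2}{s_is_j(s_i+s_j)} .$$
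It follows that
$$\langle E_k,\partial_kO\rangle\ge\sum_{i,j}\frac{|e_{ij}|^2}{\sigma_i+\sigma_j+2\varepsilon}=\langle E_k,(\mathcal T_Z+2\varepsilon)^{-1}E_k\rangle .$$
Using $\langle Z,O\rangle\le\|Z\|_*\le\psi$, we obtain
$$\mathbb E\Big[\|Z\|_*\sum_k\langle E_k,(\mathcal T_Z+2\varepsilon)^{-1}E_k\rangle\Big]\le\mathbb E[\psi\|Z\|_*].$$
Almost surely $Z\ne0$. Then $\mathcal T_{\Lambda'}=\mathcal T_Z/\|Z\|_*+\frac1m+\frac1n$ dominates $(\mathcal T_Z+2\varepsilon)/\|Z\|_*$ for all small $\varepsilon$. Let $\varepsilon\to0$, using Fatou's lemma on the left and dominated convergence on the right. ∎

**Proof of Lemma 2.** The output is a border because each $\Lambda'_t$ is positive definite with total trace at most 4. Assume $A\neq0$ and replace its target space by its range. This does not change the law of $Z$. Define the positive definite operators
$$\Gamma_t=A\mathcal T_{\Lambda_t}^{-1}A^*,\qquad\Gamma'_t=A\mathcal T_{\Lambda'_t}^{-1}A^* .$$
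The identity $\langle y,(A\mathcal T^{-1}A^*)^{-1}y\rangle=\min\{\langle U,\mathcal TU\rangle:AU=y\}$ shows that $(A\mathcal T^{-1}A^*)^{-1}$ is concave in $\mathcal T$. So for $t\ge2$,
$$\Gamma_t^{-1}\succeq\tfrac{t-1}t\,\Gamma_{t-1}^{-1}+\tfrac1t\,(\Gamma'_t)^{-1}.$$
The logarithm is operator monotone and operator concave, so $t\log\Gamma_t\preceq(t-1)\log\Gamma_{t-1}+\log\Gamma'_t$. Monotonicity of the trace exponential and the Golden–Thompson inequality give
$$\operatorname{tr}\Gamma_t^t\le\operatorname{tr}(\Gamma_{t-1}^{t-1}\Gamma'_t)=\operatorname{tr}(\mathcal T_{\Lambda'_t}^{-1}C_t),\qquad C_t=A^*\Gamma_{t-1}^{t-1}A .$$
This also holds for $t=1$, with $\Gamma_0^0=I$.

Given the past, $C_t$ is the covariance of $Z=A^*y$. Splitting $y$ into real and imaginary parts gives $\|Z\|_*^2\le2\|A\|^2\|y\|_F^2$. By Lemma 4,
$$\mathbb E[\operatorname{tr}\Gamma_t^t\mid\text{past}]\le2\|A\|^2\operatorname{tr}\Gamma_{t-1}^{t-1}.$$
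Therefore $\mathbb E\operatorname{tr}\Gamma_p^p\le d(2\|A\|^2)^p$. By Markov's inequality, $\Gamma_p\preceq4\|A\|^2I$ except with probability $d2^{-p}\le\zeta$. On this event,
$$\|AU\|_F^2\le4\|A\|^2\langle U,\mathcal T_{\Lambda_p}U\rangle .$$
For real $U$, the last inner product equals $4\|U\|_\Lambda^2$. ∎

## Appendix C. Proof of Lemma 3

**The potential.** Let $\Psi(S)=\|B(S)\|_*$. The matrix $B=B(S)$ is always invertible, with
$$B^{-1}=\begin{pmatrix}0&Q^{-1}\\P^{-1}&-P^{-1}SQ^{-1}\end{pmatrix}.\tag{4}$$
So $\Psi$ is smooth and convex, and $\nabla\Psi=\operatorname{bpolar}_\Lambda$ has spectral norm at most 1. Also $\Psi(0)\le1$, $\nabla\Psi(0)=0$ and $\Psi(S)\ge\|S\|_*$.

Let $\Omega=(BB^\top)^{-1/2}$. Concavity of the trace square root, applied to $\Psi=\operatorname{tr}(BB^\top)^{1/2}$, gives
$$\Psi(S+E)\le\Psi(S)+\langle\nabla\Psi(S),E\rangle+\tfrac12\operatorname{tr}(E^\top\Omega_{11}E).$$
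By (4), $(\Omega_{11})^2\preceq(\Omega^2)_{11}=P^{-2}$, so $\Omega_{11}\preceq P^{-1}$. Thus $D^2\Psi[E,E]\le\operatorname{tr}(E^\top P^{-1}E)$. By transposition, $D^2\Psi[E,E]\le\operatorname{tr}(EQ^{-1}E^\top)$.

Write $E=PW+WQ$ with $W=\mathcal T_\Lambda^{-1}E$. Since $D^2\Psi$ is positive semidefinite,
$$D^2\Psi[E,E]\le2\operatorname{tr}(W^\top PW)+2\operatorname{tr}(WQW^\top)=2\langle E,\mathcal T_\Lambda^{-1}E\rangle .$$
Cocoercivity of smooth convex functions now yields
$$\Psi(S)\ge\Psi(S')+\langle\nabla\Psi(S'),S-S'\rangle+\tfrac14\|\nabla\Psi(S)-\nabla\Psi(S')\|_\Lambda^2 .\tag{5}$$

**The iteration.** All $U_j,V_j,O_j$ lie in the unit ball. Let $\phi_j$ be the linearization of $\phi$ at $V_j$, with gradient $G_j$. Put $w_j=j(j+1)/2$ and $S_j=w_jM_j/(4b)$. Then $O_j=\nabla\Psi(S_j)$ and $S_j-S_{j-1}=jG_j/(4b)$.

Since $U_j-V_j=-\theta_j(O_j-O_{j-1})$,
$$\phi(U_j)\le(1-\theta_j)\phi_j(U_{j-1})+\theta_j\phi_j(-O_j)+2a\theta_j^2+\tfrac b2\theta_j^2\|O_j-O_{j-1}\|_\Lambda^2 .$$
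Since $\|U_{j-1}-V_j\|\le2\theta_j$, we also have $\phi_j(U_{j-1})\le\phi(U_{j-1})+2a'\theta_j^2$. Multiply by $w_j$, and use $w_j\theta_j=j$ and $w_j\theta_j^2\le2$:
$$w_j\phi(U_j)\le w_{j-1}\phi(U_{j-1})+j\phi_j(0)+4(a+a')-j\langle G_j,O_j\rangle+b\|O_j-O_{j-1}\|_\Lambda^2 .$$
By (5) with $S=S_{j-1}$ and $S'=S_j$, the last two terms total at most $4b(\Psi(S_{j-1})-\Psi(S_j))$. Sum over $j$ and set $\bar\phi=\sum_jj\phi_j/w_N$. This gives
$$\phi(U_N)\le\bar\phi(0)-\|M_N\|_*+\frac{4N(a+a')+4b}{w_N}.$$
Finally, $\bar\phi(0)-\|M_N\|_*$ is the minimum of $\bar\phi$ over the unit ball. ∎

**Inexact polar factors.** Suppose each $O_j$ is replaced by a point of the unit ball within distance $\varepsilon$ of $\nabla\Psi(S_j)$. The last two terms of the one-step inequality change by at most $\varepsilon(j\|G_j\|_*+8b)$. The final bound grows by at most $\varepsilon(\max_j\|G_j\|_*+8b)$.

## Appendix D. Proofs of Theorem 1 and Corollary 1

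**Proof of Theorem 1.** By a union bound, all probes succeed with probability at least $1-\zeta$. Fix an iteration and write $z=z(X)$ and $J=J(X)$.

*Accuracy of the model.* By (1) and $\epsilon\le LR$, we have $\|Dh(\hat z)-Dh(z)\|/\mu\le1/18$. So $\|A-Dh(z)/\mu\|\le\frac12$. For any $W=(U,V)$, identity (3) then gives
$$\|U\|_X\le\tfrac32\|W\|+\|AW\|_F,\qquad\|A(U,JU)\|_F\le\tfrac12\|U\|_X .\tag{6}$$
Let $\mathcal L$ be the Lagrangian from Appendix A. Then
$$\nabla f(\hat z)-Dh(\hat z)^*\hat v=\nabla\mathcal L(\hat z)+Dh(\hat z)^*(v(z)-\hat v).$$
Here $\|\nabla\mathcal L(\hat z)-(\nabla\Phi(X),0)\|_*\le\eta$, and $\mu\|v(z)-\hat v\|_F\le2\eta$ by Lemma 1(d). Together with (2), this gives
$$|\langle c,W\rangle-\langle\nabla\Phi(X),U\rangle|\le2\eta\|W\|+2\eta\big(\|AW\|_F+\tfrac14\|W\|\big)\le\tfrac\epsilon6(\|W\|+\|AW\|_F).\tag{7}$$

*The stopping test is correct.* The model $\phi$ is convex, and Lemma 3 applies with $a=a'=0$ and $b=16\kappa^2\epsilon$. So the computed $W$ minimizes $\phi$ over the unit ball to within $\epsilon/8$.

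Suppose $\mathcal G(X)>\epsilon$. Choose $W^\circ=(U^\circ,JU^\circ)$ in the unit ball with $\langle\nabla\Phi(X),U^\circ\rangle<-\epsilon$. By (6) and (7), $\phi(W^\circ)<-\epsilon+\epsilon/4+\epsilon/8$. Hence $\phi(W)<-\epsilon/2$, and the algorithm does not stop.

*Every step makes progress.* Suppose $\phi(W)\le-\epsilon/2$, and put $u=\|AW\|_F$. Then
$$\langle c,W\rangle\le-\tfrac\epsilon2(1+u^2)\le-\tfrac\epsilon3(1+u).$$
By (7) and (6), $\langle\nabla\Phi(X),U\rangle\le-\frac\epsilon6(1+u)$ and $\|U\|_X\le\frac32(1+u)$. The step to the new point $X^+$ thus has drift norm at most $3\beta/2\le R$. Lemma 1(b) gives $\|z(X^+)-z\|\le3\beta=\eta/L$, and Lemma 1(a) gives
$$\Phi(X^+)\le\Phi(X)-\frac{\beta\epsilon}6+\frac{9L\beta^2}2=\Phi(X)-\frac{\epsilon^2}{648L}.$$
So the algorithm stops within $T$ iterations.

*Cost.* Both tracking problems are $\mu$-strongly convex and $L_g$-smooth. The problem for $\hat v$ is to minimize $\frac12\langle v,H(\hat z)v\rangle-\langle\nabla_Yf(\hat z),v\rangle$. A gradient step of size $1/L_g$ contracts the distance to the solution by the factor $1-1/\kappa$.

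After a UL step, $L\|\hat Y-Y^\star(X^+)\|_F\le2\eta$. Hence $\lceil\kappa\rceil$ steps restore the first part of (1). For the resulting pair $\hat z^+$, Lemma 1(d) gives
$$\mu\|\hat v-v(\hat z^+)\|_F\le2\eta+L\|\hat z^+-z\|\le4\eta .$$
Hence $2\lceil\kappa\rceil$ steps restore the second part. At the first iteration, starting from $Y_0$ and $v=0$, the cost is $O(\kappa\log(2+E_0/\epsilon))$.

Each product with $A$ or $A^*$ is one Hessian–vector product. So $\mathsf{Probe}$ and $\mathsf{Inner}$ cost $O(\lambda_T+\kappa)$ calls per iteration. ∎

**Proof of Corollary 1.** It suffices to ensure (1) and (2) with probability at least $1-\zeta/T$ in each iteration. We use three standard facts.

- For a $\mu$-strongly convex mean of convex $L_g$-smooth samples, SGD with step $\alpha\le1/(2L_g)$ satisfies $\mathbb E\|y_t-y^\star\|_F^2\le(1-\alpha\mu)^t\|y_0-y^\star\|_F^2+2\alpha\sigma_\star^2/\mu$. Here $\sigma_\star^2$ is the gradient variance at $y^\star$ (Gower et al., 2019, Theorem 3.1). Root-mean-square error $e$ thus costs $\widetilde O(\kappa+\sigma_\star^2/(\mu e)^2)$ samples.
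- Suppose an estimate has error at most $e/3$ with probability $3/4$. Among $O(\log(T/\zeta))$ independent copies, select one within $2e/3$ of a majority. It has error at most $e$ with probability at least $1-\zeta/(4T)$.
- Consider i.i.d. matrices with sides at most $d$ and spectral norm at most 1. For $e\le1$, the mean of $O(e^{-2}\log(dT/\zeta))$ of them is within $e$ of its expectation with that same probability (Tropp, 2012, Theorem 1.6).

For $\hat Y$, use $\sigma_\star\le\sigma$ and $e=\Theta(\eta/L)$. For $\hat v$, use $\sigma_\star\le(\kappa+1)C_f$ and $e=\Theta(\eta/\mu)$.

For $c$, note that $\|\hat v\|_F\le2C_f/\mu$, so each sample has nuclear norm at most $3\kappa C_f$. Since $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt r\|\cdot\|_F$, an average of $O(r\kappa^2C_f^2/\epsilon^2)$ samples suffices before boosting.

For $A$, average $D\nabla_YG(\hat z)/\mu$ over one fixed batch, so that $\|A\|\le\kappa$. Each summand has Euclidean operator norm at most $\kappa$. A batch of size $\widetilde O(r\kappa^2)$ gives Euclidean error at most $1/(4\sqrt r)$, which implies (2). Each of the $O(\kappa+\lambda_T)$ products uses this batch once. Adding the four costs gives the claim. ∎

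## Appendix E. Proofs for the Ball Variant

Let $\Lambda$ come from a successful probe of $J(X_c)$. Let $X'$ and $X'+E$ lie within $R/K$ of $X_c$. Integrating Lemma 1(c) along the segment between them gives $\|z(X'+E)-z(X')\|\le2\|E\|_{X_c}$. By Lemma 1(a),
$$\Phi(X'+E)-\Phi(X')-\langle\nabla\Phi(X'),E\rangle\le2L\|E\|^2+32LK^2\|E\|_\Lambda^2 .$$

For a ball of center $X$ and radius $\delta$ inside this region, define $\mathsf{Ball}(X,\delta,s)$ as follows. Run $\mathsf{Inner}$ on $\phi(U)=\Phi(X+\delta U)$ with
$$b=64LK^2\delta^2,\qquad N=\Big\lceil\frac{16(4L+\ell)}s+32K\sqrt{L/s}\Big\rceil,$$
and return $X^+=X+\delta U_N$ and $\bar M=M_N/\delta$. Lemma 3, with $a=4L\delta^2$ and $a'=\ell\delta^2$, gives
$$\Phi(X^+)\le\min_{\|X'-X\|\le\delta}\bar\Phi(X')+s\delta^2 .\tag{8}$$
Here $\bar\Phi$ is a convex combination of linearizations of $\Phi$ at points of the ball, and $\nabla\bar\Phi=\bar M$. In both proofs we split the failure probability equally over the maximum number of probes.

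**Proof of Theorem 2.** For $s\ge\ell$, weak convexity and (8) give
$$\Phi(X^+)\le\Phi(X)-\delta\|\bar M\|_*+\tfrac32s\delta^2 .\tag{9}$$
If $\|X'-X^+\|\le\delta/4$, then $X'$ is within $9\delta/4$ of every linearization point. Since $\bar\Phi(X^+)\ge\Phi(X^+)-s\delta^2$,
$$\Phi(X')\ge\Phi(X^+)-\tfrac\delta4\|\bar M\|_*-\big(1+\tfrac{81}{32}\big)s\delta^2 .\tag{10}$$

*Phase 1.* Set $\delta_0=\epsilon/(66\ell)$. Repeatedly probe at the current point, call $\mathsf{Ball}(X,\delta_0,\ell)$, and move to its output. Stop when $\|\bar M\|_*\le3\ell\delta_0$. By (9), every earlier call lowers $\Phi$ by at least $\frac32\ell\delta_0^2$. So there are $O(T)$ calls, each costing $O(L/\ell+K\sqrt{L/\ell}+\lambda_T)$ queries.

*Phase 2.* The last call gives a small *average* of hypergradients, which we now convert into a small hypergradient. Number that call 0. For $i=1,\dots,I$, where $I=\lceil\log_4(LK^2/\ell)\rceil$, call $\mathsf{Ball}$ at the previous output with
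$$\delta_i=4^{-i}\delta_0,\qquad s_i=2^i\ell .$$
All these balls lie within $\frac43\delta_0\le R/K$ of the last probe point, so its border can be reused. Combining (10) for call $i$ with (9) for call $i+1$ gives
$$\|\bar M_{i+1}\|_*\le\|\bar M_i\|_*+4\big(1+\tfrac{81}{32}+\tfrac3{16}\big)s_i\delta_i\le\|\bar M_i\|_*+15\cdot2^{-i}\ell\delta_0 .$$
Thus $\|\bar M_I\|_*\le33\ell\delta_0$. This matrix is an average of hypergradients at points within $2\delta_I$ of the final output $X$. By Lemma 1(a),
$$\|\nabla\Phi(X)\|_*\le33\ell\delta_0+2LK^2\delta_I\le35\ell\delta_0<\epsilon .$$
Phase 2 costs $O(I+L/\ell+K\sqrt{L/\ell})$ queries, and $I=O(K\sqrt{L/\ell})$. This is absorbed by the bound for Phase 1. ∎

**Proof of Theorem 3.** Take $\ell=0$, $\gamma=1/\nu$ and $\epsilon_k=(1-\gamma/2)^k\Delta$. While $\epsilon_k>\epsilon$, probe at $X_c=(1-\gamma)X_k+\gamma X_0$, and let $X_{k+1}$ be the output of
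$$\mathsf{Ball}\big(X_c,\ \gamma D,\ \epsilon_k/(2\gamma D^2)\big).$$
The radius is at most $R/K$, and by induction the iterates stay feasible. The ball contains $(1-\gamma)X_k+\gamma X^\star$, where $X^\star$ is a constrained minimizer. Since $\bar\Phi\le\Phi$, inequality (8) gives
$$\Phi(X_{k+1})-\Phi(X^\star)\le(1-\gamma)\big(\Phi(X_k)-\Phi(X^\star)\big)+\gamma\epsilon_k/2 .$$
So the gap at $X_k$ is at most $\epsilon_k$, and there are at most $T$ calls.

Call $k$ costs $O(\gamma LD^2/\epsilon_k+KD\sqrt{\gamma L/\epsilon_k}+\lambda_T)$ queries. Over the calls made, $\sum_k\epsilon_k^{-1}\le2/(\gamma\epsilon)$ and $\sum_k\epsilon_k^{-1/2}\le4/(\gamma\sqrt\epsilon)$. This proves the first claim.

For the second, the linearization error of $\Phi$ is at most $\frac L2\|JE\|_F^2\le8LK^2\|E\|_\Lambda^2$ everywhere. Apply Lemma 3 to $\Phi(X_0+DU)$ with $a=a'=0$ and $b=16LK^2D^2$. ∎

## Appendix F. Proofs of the Lower Bounds

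**Proof of Theorem 4.** We use the chain of Carmon et al. (2020). Let $\chi(s)=\exp(1-(2s-1)^{-2})$ for $s>\frac12$, and $\chi(s)=0$ otherwise. Let $\omega(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. Define
$$q(s,t)=\chi(-s)\omega(-t)-\chi(s)\omega(t),\qquad F_T(u)=\sum_{j=1}^Tq(u_{j-1},u_j),\quad u_0=1 .$$
The function $q$ vanishes for $|s|\le\frac12$. It and its partial derivatives of orders 1 and 2 are bounded by an absolute constant $C_0\ge1$. Their Lemma 2 shows that if $|u_T|<1$, then $|\partial_jF_T(u)|>1$ for some $j$.

*The instance.* Set $C_2=14C_0$ and $n=\lfloor\kappa/(6C_2)\rfloor$. Let the column $x$ consist of segments $x_1,\dots,x_T\in\mathbb R^{3n}$. Let $J$ act on each segment as $\kappa/4$ times the first-difference operator, and let $e=\mathbf 1/\sqrt{3n}$. Then $\|J\|\le\kappa/2$ and $Je=0$. For $w\perp e$,
$$\|Jw\|\ge\tfrac\kappa2\sin\big(\tfrac\pi{6n}\big)\|w\|\ge C_2\|w\| .$$
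Let $a$ and $b$ be the restrictions of $3e$ to the first and last thirds of a segment. Then $\langle a,e\rangle=\langle b,e\rangle=1$ and $\|a\|=\|b\|=\sqrt3$. Define
$$g=\tfrac12\|y\|^2-\langle y,Jx\rangle,\qquad f=\tfrac12\|y\|^2+\sum_{j=1}^Tq(\langle b,x_{j-1}\rangle,\langle a,x_j\rangle),$$
where the first argument of $q$ is 1 for $j=1$. Then $y^\star=Jx$, $\mu=1$, $L_g\le\kappa$ and $\rho=0$. Also $L_f\le C_1$ for an absolute constant $C_1\ge1$, and $\Phi(0)-\inf\Phi\le2C_0T$.

*If $x_T=0$, then $\mathcal G(x)>\frac12$.* Suppose instead that $\mathcal G(x)\le\frac12$. Write $x_j=u_je+w_j$ with $w_j\perp e$. Testing the direction $w_j$ in segment $j$ gives
$$\|Jw_j\|^2-2\sqrt3\,C_0\|w_j\|\le\tfrac12\|Jw_j\| .$$
Hence $\|Jw_j\|\le1$ and $\|w_j\|\le1/C_2$.

The direction $e$ in segment $j$ has drift norm 1. The derivative of $\Phi$ along it differs from $\partial_jF_T(u)$ by at most $4\sqrt3\,C_0/C_2<\frac12$. So $|\partial_jF_T(u)|<1$ for all $j$, which contradicts $u_T=0$.

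*Reaching segment $T$ is slow.* Number the coordinates of $x$ in order. Give each coordinate of $y$ the number of the left endpoint of its difference. Let the frontier be the largest number on which some answer has been nonzero.

The linear terms in any oracle answer advance the frontier by at most one. The $j$th $q$-term touches only the last third of segment $j-1$ and the first third of segment $j$. For $j\ge2$, its gradient vanishes until the former is reached. So the frontier crosses each middle third one coordinate per call, and reaching segment $T$ takes at least $n(T-1)$ calls.

*Scaling.* Replace $f(z)$ by $(Ls^2/C_1)f(z/s)$, with $s=2C_1\epsilon/L$, and take $T=\lfloor L\Delta/(8C_0C_1\epsilon^2)\rfloor$. Then $L_f\le L$, the initial gap is at most $\Delta$, and $\mathcal G>\epsilon$ whenever $x_T=0$. This proves (i).

For (ii), apply the construction with $K\sqrt{L/\ell}$ and $\ell$ in place of $\kappa$ and $L$. The resulting $\Phi$ is $\ell$-weakly convex and $LK^2$-smooth, and $\|\nabla\Phi\|_*>\epsilon$ whenever $x_T=0$. Represent it by $g=\frac12\|y-Kx\|^2$ and $f=\Phi(y/K)$. This instance has sensitivity $K$ and $L_f\le L$. Number $y$ like $x$. The same frontier argument gives $\Omega(K\sqrt{L/\ell}\cdot\ell\Delta/\epsilon^2)$ calls. ∎

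**Proof of Proposition 1.** Let $k=2(2N+1)^2$. Let $\Sigma$ be diagonal, with entries $j/k^2$ for $j=1,\dots,k$, and $k^4$ further entries equal to $k^{-4}$. Take $H_{\rm LL}=\mu\Sigma^{-1/2}$, $X_0=0$ and $X^\star=I$. Then
$$\Phi(X)=\tfrac12\operatorname{tr}\big((X-I)^\top\Sigma(X-I)\big),\qquad K^2=\operatorname{tr}\Sigma\le2 .$$
For a span method, $X_N-I=-\pi(\Sigma)$ for a polynomial $\pi$ of degree at most $N$ with $\pi(0)=1$. Put $q(t)=t\,\pi(t)^2$, and suppose that $2\Phi(X_N)=\operatorname{tr}q(\Sigma)<\frac14$.

Let $q_{\max}$ be the maximum of $q$ on $[0,1/k]$. Markov's polynomial inequality gives $|q'|\le k^2q_{\max}$ there. Since $q<\frac14$ on a grid of spacing $k^{-2}$ containing both endpoints, $q_{\max}\le\frac14+\frac12q_{\max}$. So $q_{\max}\le\frac12$, and a second application gives $|q''|\le k^4/2$.

As $q(0)=0$ and $q'(0)=1$, Taylor's inequality yields $k^4q(k^{-4})\ge\frac34$. This contradicts $\operatorname{tr}q(\Sigma)<\frac14$. ∎
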